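\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Square-Root Barrier for the\\ Unreliable Job Selection and Sequencing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the Unreliable Job Selection and Sequencing Problem (UJSSP), jobs with given costs, rewards and success probabilities are chosen and ordered on a machine that can break down permanently. Agnetis, Leus, Perneel and Salvadori recently solved large instances with two stepwise exact algorithms. We determine how far these algorithms can be improved. Suppose that the $n$ costs are independent random variables in $[0,1]$ with densities at most $\phi$, and that the rewards are at most $\rho$, where $\rho\geq1$. For $\ln(1+\rho)\leq\phi\leq2^{n/5}$, we construct instances on which both algorithms keep $\Omega\big(n^2\sqrt{\phi\ln(1+\rho)}\big)$ sets in expectation, and we prove a matching upper bound. Under the randomized Strong Exponential Time Hypothesis, no algorithm of any kind attains a smaller exponent of $\phi$, even at the price of a factor $2^{o(n)}$. The same barrier governs worst-case approximation: a trimmed stepwise algorithm finds a $(1-\eps)$-approximate solution with $O(n^2/\sqrt{\eps})$ arithmetic operations, and the hypothesis excludes any smaller exponent of $1/\eps$. For a fixed number $m$ of machines it excludes every exponent below $m/2$, while every exponent above $m/2$ is attainable.
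\end{abstract}

\vspace{2ex}\noindent\textbf{Keywords: unreliable jobs, job selection, smoothed analysis, fine-grained complexity, approximation schemes}

\section{Introduction}\label{sec:intro}

When a machine may break down for good, paying to prepare a job is a gamble, since the job may never be reached. \citet{agnetis2025} model this decision as follows. Every job $j$ of a set $J=\{1,\dots,n\}$ has a cost $c_j\geq0$, a reward $r_j$ and a success probability $\pi_j$. The costs of the selected jobs are paid in advance, and the jobs are processed one at a time until the first failure. Only completed jobs earn their reward. The \emph{Unreliable Job Selection and Sequencing Problem (UJSSP)} asks for a selection and a sequence with maximum expected net profit. A job with $\pi_jr_j=0$ or $\pi_j=1$ can be decided on its own, so we assume $r_j>0$ and $0<\pi_j<1$.

It is optimal to process the selected jobs by non-increasing index $Z_j=\pi_jr_j/(1-\pi_j)$ \citep{mitten1960,kadane1969}, and we number the jobs in that order. For $S\subseteq J$, let $c(S)=\sum_{j\in S}c_j$, $P(S)=\prod_{j\in S}\pi_j$ and $S_{\leq j}=S\cap\{1,\dots,j\}$, with $S_{<j}$, $S_{\geq j}$ and $S_{>j}$ defined likewise. With $Z_{n+1}=0$, summation by parts shows that the expected reward of $S$ is
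\begin{equation}\label{eq:R}
R(S)=\sum_{j\in S}r_jP(S_{\leq j})=Z_1-\sum_{k=1}^n(Z_k-Z_{k+1})P(S_{\leq k}).
\end{equation}
In particular, $R$ is non-decreasing under inclusion. The objective is $z(S)=R(S)-c(S)$, and we denote its maximum by $z^*$. A solution is \emph{$(1-\eps)$-approximate} if its value is at least $(1-\eps)z^*$.

We also consider $m$ machines, where selecting job $j$ for machine $i$ costs $c_{ij}$. A solution then consists of disjoint sets $S_1,\dots,S_m$, and its value is $\sum_i\big(R(S_i)-\sum_{j\in S_i}c_{ij}\big)$.

The forward and backward stepwise algorithms of \citet{agnetis2025} solve random instances with 10{,}000 jobs in about two minutes. Yet they fail on structured instances with a few dozen jobs. Smoothed analysis interpolates between these two situations. For $\phi,\rho\geq1$, call a random instance \emph{$(\phi,\rho)$-smooth} if the probabilities are arbitrary, the rewards are arbitrary numbers in $(0,\rho]$, and the costs are independent random variables in $[0,1]$ with densities at most $\phi$. For example, an adversary may prescribe each cost up to a uniform error of width $1/\phi$. On $m$ machines, all $mn$ costs are independent.

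In this paper we prove lower bounds for UJSSP, together with upper bounds that match them. Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:compl} deals with arbitrary algorithms and assumes the randomized Strong Exponential Time Hypothesis. It shows that, for fixed $m\geq1$, running times subexponential in $n$ cannot have an exponent below $m/2$, either in $\phi$ for exact solution or in $1/\eps$ for approximation. Section~\ref{sec:ex} needs no hypothesis. It shows that the worst expected number of sets kept by either stepwise algorithm on $(\phi,\rho)$-smooth instances is
\[
\Theta\Big(n^2\sqrt{\phi\ln(1+\rho)}\Big)\qquad\text{whenever }\ln(1+\rho)\leq\phi\leq2^{n/5}.
\]
Their dependence on $\phi$ therefore already meets the barrier of Section~\ref{sec:compl}. In Section~\ref{sec:apx} we turn the backward algorithm into approximation schemes whose exponent of $1/\eps$ is $1/2$ on one machine and arbitrarily close to $m/2$ on $m$ machines. Section~\ref{sec:conc} lists the questions that remain.

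\section{Related work}\label{sec:lit}

UJSSP is equivalent to the college selection problem of \citet{chade2006} with individual application costs. A greedy algorithm solves it when the costs are equal, and also when the probabilities are equal; \citet{agnetis2025} derive the latter fact from \citet{olszewski2016}. They prove NP-hardness by a reduction from Product Partition and give a dynamic program with running time $O(n\cdot c(J))$ for integer costs. They evaluate the stepwise algorithms only experimentally, and they ask when such methods work well and what can be done on several machines, where even the problem without costs is NP-hard \citep{agnetis2009}. All our constructions borrow a device from their reduction: among jobs of equal index, costs proportional to $-\ln\pi_j$ make the profit a strictly concave function of a single sum. For the variant with a budget in place of subtracted costs, \citet{kapur2022} give an approximation scheme with linear dependence on $1/\eps$.

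Smoothed analysis was introduced by \citet{spielman2004}, and the model with bounded densities is due to \citet{beier2004,beier2006}. \citet{beier2007} bound the expected number of Pareto optima by $O(n^2\phi)$ when one criterion is linear and perturbed and the other is arbitrary; see \citet{brunsch2014} for lower bounds. The sets kept by the backward algorithm are Pareto optimal for reward and cost, so this gives $O(n^3\phi)$ sets over a whole run. That is the best earlier bound we know of. For bounded rewards, we improve it by a factor $n\sqrt{\phi}$ and show that no further improvement is possible. The breakpoints that we count for the backward algorithm are the critical values of \citet{duetting2021} in contract design. A square-root dependence on the noise level is also known for the simplex method under Gaussian perturbations \citep{bach2025}.

Our conditional lower bounds start from the hardness of Subset Sum \citep{abboud2022} and of Grouped Partition \citep{bringmann2026}. The latter paper treats exact pseudopolynomial algorithms for classical scheduling problems. From its reduction to total weighted completion time we take the idea of enforcing the machine loads by a large penalty and the group structure by much smaller ones. Finally, it is classical that a bounded convex body in dimension $m+1$ can be approximated with $O(\eps^{-m/2})$ pieces \citep{dudley1974}; see \citet{rote1992} for functions of one variable. For $m\geq2$ we use this fact through the kernels of \citet{agarwal2004}, computed by the algorithm of \citet{arya2017}.

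\section{Complexity}\label{sec:compl}

By SETH we mean the randomized Strong Exponential Time Hypothesis: for every $\delta>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT with $N$ variables in time $O(2^{(1-\delta)N})$. The two hardness results quoted below are proved by reductions from $k$-SAT, so under SETH they apply to randomized algorithms.

Every running time excluded in this section may be multiplied by a polynomial in the input length. An algorithm for smooth instances is given $\phi$ and reads the binary digits of the costs as it needs them. It \emph{solves} an instance within a time bound if, with probability at least $1/2$, it returns an optimal solution within that bound. By Markov's inequality, our lower bounds also apply to the expected running time of exact algorithms.

Throughout the paper we let $h(x)=e^x-1-x$, which satisfies
\begin{equation}\label{eq:h}
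h(x)\geq\tfrac13\min\{x^2,1\}\quad\text{for all }x,\qquad h(x)\leq x^2\quad\text{for }|x|\leq1.
\end{equation}
A job with \emph{weight} $w_j>0$ and index $Z$ is a job with
\begin{equation}\label{eq:job}
\pi_j=e^{-w_j},\qquad r_j=Z(e^{w_j}-1).
\end{equation}
Then $Z_j=Z$ and $P(S)=e^{-w(S)}$, where $w(S)=\sum_{j\in S}w_j$. The following lemma lets us round such data and add noise to them.

\begin{lemma}\label{lem:gap}
Consider an instance on $m\geq1$ machines with all data in $[0,1]$. Suppose that a non-empty family of solutions is called valid, and that every valid solution is better than every other solution outside the family by at least $\gamma\in(0,1]$. Let $\eps=\gamma/(4n)$, and let $\phi$ be the least power of two with $\phi\geq12n^2/\gamma$. If every probability, reward and cost is changed by at most $1/\phi$ within $[0,1]$, then every $(1-\eps)$-approximate solution of the new instance is valid.
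\end{lemma}

\begin{proof}
Fix a solution and its sequences. The expected reward of a job is a product of at most $n+1$ numbers in $[0,1]$, so it changes by at most $(n+1)/\phi$. The net profit thus changes by at most $n(n+2)/\phi\leq\gamma/4$, and the same holds after maximizing over the sequences. In the new instance, every invalid solution therefore has value at most $z^*-\gamma/2$. Since $z^*\leq n$, this is less than $(1-\eps)z^*$.
\end{proof}

We always apply the lemma in the same way. The probabilities and rewards are rounded to rationals in $(0,1)$ with $O(\log\phi)$ bits, which takes polynomial time. For approximation algorithms, the costs are left unchanged. To obtain a $(\phi,1)$-smooth instance, each cost is replaced by an independent uniform variable on an interval $[k/\phi,(k+1)/\phi]\subseteq[0,1]$, $k$ integer, that contains it. Its leading $\log_2\phi$ digits are then fixed, and the reduction produces the other digits by tossing coins.

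\subsection{A single machine}

We reduce from the following problem. Under SETH it cannot be solved in time $2^{o(n)}T^{1-\delta}$ for any $\delta>0$ \citep{abboud2022}.

\emph{Subset Sum}. Given positive integers $a_1,\dots,a_n\leq T$, is there a set $S$ with $\sum_{j\in S}a_j=T$?

\begin{theorem}\label{thm:seth1}
Assume SETH and let $0<\delta<1/2$. On a single machine, no algorithm
\begin{itemize}
\item[$(i)$] solves all $(\phi,1)$-smooth instances, for all $\phi$, in time $2^{o(n)}\phi^{1/2-\delta}$;
\item[$(ii)$] finds a $(1-\eps)$-approximate solution, for all $\eps$, in time $2^{o(n)}(1/\eps)^{1/2-\delta}$; or
\item[$(iii)$] solves all instances with positive integer costs in time $2^{o(n)}c(J)^{1-\delta}$.
\end{itemize}
\end{theorem}

\begin{proof}
Given an instance of Subset Sum, let job $j$ have weight $w_j=a_j/T$, index $e/5$ and cost $w_j/5$. The rewards are at most $e(e-1)/5<1$. By \eqref{eq:R},
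\[
z(S)=\frac{e-e^{1-w(S)}-w(S)}{5}=\frac{e-2-h(1-w(S))}{5}.
\]
Call $S$ valid if $w(S)=1$. Every other set has $|1-w(S)|\geq1/T$. If a valid set exists, \eqref{eq:h} shows that Lemma~\ref{lem:gap} applies with $\gamma=1/(15T^2)$, so that $\phi$ and $1/\eps$ are $O(n^2T^2)$.

Run an algorithm as in $(i)$ or $(ii)$ up to its time bound, and accept if it returns a valid set. We never accept a no-instance, and we accept a yes-instance with probability at least $1/2$. The running time is $2^{o(n)}T^{1-2\delta}(\log 2T)^{O(1)}$, which contradicts SETH\@.

For $(iii)$, round only the probabilities and rewards, and multiply all rewards and costs by $5T$. The costs become $a_1,\dots,a_n$, so $c(J)\leq nT$, and we reach the same contradiction.
\end{proof}

Notice that, by $(iii)$, the exponent of $c(J)$ in the dynamic program of \citet{agnetis2025} is optimal under SETH\@.

\subsection{Multiple machines}

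We now start from the following problem. Under SETH, for fixed $m\geq1$, it cannot be solved in time $2^{o(n)}W^{m-\delta}$ for any $\delta>0$ \citep[Theorem~2.2]{bringmann2026}.

\emph{Grouped $(m+1)$-way Partition}. We are given groups $G_1,\dots,G_q$, each consisting of $(m+1)s$ integers from $[W(1-n^{-10}),W]$, where $n=(m+1)sq$. Can the integers be split into $m+1$ parts of equal sum, each containing exactly $s$ integers of every group?

\begin{theorem}\label{thm:sethm}
Assume SETH, and fix $m\geq2$ and $0<\delta<1/2$. On $m$ machines, no algorithm
\begin{itemize}
\item[$(i)$] solves all $(\phi,1)$-smooth instances, for all $\phi$, in time $2^{o(n)}\phi^{m/2-\delta}$; or
\item[$(ii)$] finds a $(1-\eps)$-approximate solution, for all $\eps$, in time $2^{o(n)}(1/\eps)^{m/2-\delta}$, even if the costs do not depend on the machine.
\end{itemize}
\end{theorem}

\begin{proof}
Let $M$ be the sum of all the integers divided by $m+1$. We may assume that $M$ is an integer and that $W\geq2$. Define
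\[
\tau_q=\frac{M}{nW},\quad y_q=\frac{1}{10n},\qquad\text{and}\qquad \tau_k=\frac{ks}{n},\quad y_k=\frac{4y_q}{W^2}\quad\text{for }k<q.
\]
An integer $a\in G_k$ becomes a job with weight $w=a/(nW)$, index $\sum_{l\geq k}y_le^{\tau_l}$, and cost $w\sum_{l\geq k}y_l$ on every machine. The weights are at most $1$ and the indices are at most $e/10$, so all data lie in $[0,1]$.

For a given solution, let $L_{ik}$ be the total weight of the jobs of $G_1,\dots,G_k$ on machine $i$. The cost paid for this machine is $\sum_ky_kL_{ik}$. The indices decrease from group to group, so by \eqref{eq:R} its expected reward is a constant minus $\sum_ky_ke^{\tau_k-L_{ik}}$. Hence the value of the solution is a constant minus
\[
\Lambda=\sum_{i=1}^m\sum_{k=1}^qy_k\,h(\tau_k-L_{ik}).
\]

Call a solution valid if every machine receives exactly $s$ integers of every group, with total $M$. The unselected integers then satisfy the same conditions, so valid solutions exist precisely for yes-instances. Observe that any $u$ jobs have total weight in $[u/n-n^{-10},u/n]$, and that $\tau_k\in[ks/n-n^{-10},ks/n]$ for every $k\leq q$. Let $\gamma=y_q/(6n^2W^2)$.

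In a valid solution, $L_{iq}=\tau_q$ and $|\tau_k-L_{ik}|\leq n^{-10}$ for $k<q$. Since $mq\leq n$ and $n\geq3$, \eqref{eq:h} gives
\[
\Lambda\leq n\cdot\frac{4y_q}{W^2}\cdot n^{-20}\leq\gamma.
\]
For an invalid solution there are two cases. Suppose first that, for some $i$ and $k$, the number of jobs of $G_1,\dots,G_k$ on machine $i$ differs from $ks$. Then $|\tau_k-L_{ik}|\geq1/n-n^{-10}\geq1/(2n)$. As $y_k\geq4y_q/W^2$ holds for all $k\leq q$, we get
\[
\Lambda\geq\frac{4y_q}{W^2}\cdot\frac{1}{12n^2}=2\gamma.
\]
Otherwise, the integers on some machine $i$ do not sum to $M$. Then $|\tau_q-L_{iq}|\geq1/(nW)$, and $\Lambda\geq y_q/(3n^2W^2)=2\gamma$.

For a yes-instance, Lemma~\ref{lem:gap} thus applies with $\phi$ and $1/\eps$ in $O(n^5W^2)$. As in the proof of Theorem~\ref{thm:seth1}, either algorithm would decide the partition problem in time $2^{o(n)}W^{m-2\delta}(\log W)^{O(1)}$, which contradicts SETH\@.
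\end{proof}

\section{Stepwise exact algorithms}\label{sec:ex}

We return to a single machine and to the two algorithms of \citet{agnetis2025}. The results of this section are unconditional.

\subsection{Foundations}

At step $j$, each algorithm represents a set by an affine function on an interval:
\begin{align*}
\text{forward:}&& F(S,r)&=R(S)-c(S)+P(S)\,r, & S&\subseteq J_{\leq j}, & r&\in[0,R(J_{>j})],\\
\text{backward:}&& B(S,p)&=R(S)\,p-c(S), & S&\subseteq J_{\geq j}, & p&\in[P(J_{<j}),1].
\end{align*}
The forward algorithm takes $j=1,\dots,n$ and the backward algorithm takes $j=n,\dots,1$. Both start from the empty set. The candidates at step $j$ are the sets kept at the preceding step, with and without job $j$. Duplicate functions are removed, and a candidate is \emph{kept} if it is strictly better than all other candidates somewhere in the interval. At the last step the interval is a point, and one best set is kept.

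\paragraph{The kept sets}
Before the last step, the kept sets correspond one to one to the pieces of the upper envelope of \emph{all} subsets of the processed jobs on the current interval. This follows by induction from the identities
\begin{equation}\label{eq:rec}
F(S\cup\{j\},r)=F\big(S,\pi_j(r_j+r)\big)-c_j,\qquad B(S\cup\{j\},p)=B(S,\pi_jp)+p\pi_jr_j-c_j,
\end{equation}
because $r$ and $\pi_j(r_j+r)$, or $p$ and $\pi_jp$, lie in the interval of the preceding step.

\paragraph{Implementation}
By \eqref{eq:rec}, adding job $j$ preserves the order of the slopes. The candidates can thus be sorted by merging two lists, after which their envelope is found in linear time \citep{andrew1979}. If sets are stored through pointers, the work after the initial sorting is proportional to the total number of kept sets.

\subsection{A lower bound}

\begin{theorem}\label{thm:lb}
There is a constant $\kappa_0>0$ with the following property. For all $n\geq10$ and $\phi,\rho\geq1$ with $\ln(1+\rho)\leq\phi\leq2^{n/5}$, there is a $(\phi,\rho)$-smooth instance with $n$ jobs on which each of the two stepwise algorithms keeps, in expectation and summed over its steps, at least
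\[
\kappa_0\,n^2\sqrt{\phi\ln(1+\rho)}
\]
sets. The probabilities and rewards can be chosen rational, with pairwise distinct indices.
\end{theorem}

The instance has three kinds of jobs. Large jobs and jobs with geometrically decreasing weights keep the marginal value of additional weight almost constant along the envelope. This places many small jobs on the verge of being selected, and we count the breakpoints at which exactly one of them enters the solution.

\begin{proof}
Let
\[
\nu=\lfloor n/5\rfloor,\qquad K=\tfrac12\ln(1+\rho),\qquad y=\frac{\nu}{2K},\qquad \eta=\sqrt{\frac{K}{\phi}},\qquad \omega=\frac{\eta}{15\nu}.
\]
Note that $\eta\leq1$, $K>1/3$ and $y\eta^2=\nu/(2\phi)$.

\emph{The instance.} All jobs have the form \eqref{eq:job} with the same index $Z=ye^K$; we remove the ties at the end. A \emph{large block} consists of $\nu$ jobs of weight $K/\nu$. A \emph{binary block} consists of $\nu$ jobs with weights $2^{-i}K/\nu$, $i=1,\dots,\nu$. A \emph{small job} has weight $\omega$. The jobs are numbered in the order
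\[
\text{large block},\quad\text{binary block},\quad n-4\nu\text{ small jobs},\quad\text{binary block},\quad\text{large block}.
\]
All weights are at most $K/\nu$, so $yw_j\leq1/2$ and $r_j<yw_je^{K+w_j}\leq e^{2K}/2\leq\rho$. The cost $c_j$ is uniform on
\[
I_j=[u_j,u_j+1/\phi],\qquad\text{where }u_j=\max\{0,\,yw_j-1/(2\phi)\}.
\]
This interval lies in $[0,1]$ and contains every non-negative number within distance $1/(2\phi)$ of $yw_j$. In particular, $|c_j-yw_j|\leq1/\phi$.

Since $R(S)=Z(1-P(S))$, maximizing $F(S,r)$ or $B(S,p)$ is the same as minimizing $c(S)+\lambda P(S)$, with $\lambda=Z-r$ or $\lambda=pZ$. While one large block is still unprocessed, the range of $\lambda$ contains $[Ze^{-K},Z]$. On this range we write $\lambda=ye^t$ with $t\in[0,K]$, and we define
\[
G(S,t)=c(S)+ye^{t-w(S)},\qquad V_A(t)=\min_{S\subseteq A}G(S,t).
\]
From now on, $A$ consists of one large block, one binary block and at most $\nu$ small jobs. Almost surely, finitely many breakpoints cut $(0,K)$ into maximal open intervals with a unique minimizer. Let $N(A)$ be the number of these intervals. Its expectation depends only on the number $k$ of small jobs in $A$, and we denote it by $\mu_k$. Each algorithm keeps at least $\mu_k$ sets in expectation after processing $2\nu+k$ jobs. It therefore suffices to bound $\sum_{k=0}^\nu\mu_k$.

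\emph{The slope of $V_A$.} Fix $t\in[0,K]$, let $S$ attain $V_A(t)$, and put $x=t-w(S)$. We have
\[
G(S,t)=\big(c(S)-yw(S)\big)+y(t+1)+y\,h(t-w(S)).
\]
The first term differs by at most $3\nu/\phi=6y\eta^2$ between any two subsets of $A$. Every multiple of $K/(\nu2^\nu)$ in $[0,K]$ is the weight of a subset of the two blocks. This spacing is at most $\eta$, since $\sqrt{K\phi}\leq\phi\leq2^{\nu+1}\leq\nu2^\nu$. Comparing $S$ with a set whose weight is within $\eta$ of $t$, and using \eqref{eq:h}, we obtain $h(x)\leq7\eta^2$.

From $h(x)\geq-1-x$ it follows that $x\geq-8$. From $h(x)=(e^{x/2}-1)^2+2h(x/2)$ it follows that $|e^{x/2}-1|\leq3\eta$, and so $|e^x-1|\leq3\eta(2+3\eta)\leq15\eta$. The function $V_A$ is continuous, with $V_A'(t)=ye^x$ away from its breakpoints. By integration, $\theta(t)=V_A(t)-V_A(t-\omega)$ satisfies
\begin{equation}\label{eq:theta}
\theta(t)\geq e^{-8}y\omega\qquad\text{and}\qquad|\theta(t)-y\omega|\leq15\eta y\omega=\frac{1}{2\phi}\qquad\text{for }t\in[\omega,K].
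\end{equation}
Thus $\theta(t)\in I_j$ for every small job $j$, whatever the costs in $A$ are.

\emph{Adding one small job.} Fix the costs in $A$, and let $j\notin A$ be a small job. For $S\subseteq A$ we have $G(S\cup\{j\},t)=c_j+G(S,t-\omega)$. Consider one of the $N(A)$ intervals, say $(t_1,t_2)$, with minimizer $S$. For $t\in(t_1+\omega,t_2)$, the unique best subset of $A\cup\{j\}$ without $j$ is $S$, and the unique best subset with $j$ is $S\cup\{j\}$. The latter is better exactly when $c_j<\theta(t)$. Moreover, $\theta(t)=ye^{t-w(S)}(1-e^{-\omega})$ on this range, so $\theta'(t)=\theta(t)\geq e^{-8}y\omega$.

By \eqref{eq:theta}, the probability that $\theta$ passes through $c_j$ on $(t_1+\omega,t_2)$ is at least $\phi e^{-8}y\omega(t_2-t_1-\omega)$. This bound is trivially true when the range is empty. When $\theta$ passes through $c_j$, the function $V_{A\cup\{j\}}$ has a breakpoint at which the minimizer changes by job $j$ alone. Summing over the intervals, the expected number of such breakpoints is at least
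\[
\phi e^{-8}y\omega\big(K-\omega N(A)\big)=\frac{\kappa}{\nu}\big(Q-N(A)\big),\qquad\text{where }\kappa=\frac{e^{-8}}{450},\quad Q=\frac{K}{\omega}=15\nu\sqrt{K\phi}.
\]

\emph{Counting.} Take the two blocks together with $k$ small jobs, $1\leq k\leq\nu$. Apply the last bound to each small job $j$, with $A$ consisting of the other jobs. Different jobs $j$ account for different breakpoints, so
\[
\mu_k\geq\frac{\kappa k}{\nu}(Q-\mu_{k-1}),\qquad\text{and hence}\qquad\mu_k+\mu_{k-1}\geq\frac{\kappa kQ}{\nu}.
\]
Summing over $k$ gives $\sum_{k=0}^\nu\mu_k\geq\kappa\nu Q/4=\frac{15}{4}\kappa\nu^2\sqrt{K\phi}$, which has the required order.

\emph{Removing the ties.} Choose a sequence of rational probabilities and rewards that converges to the data above, with $Z_1>\dots>Z_n$ and rewards at most $\rho$. For fixed costs, a set that is strictly best at an interior point of a parameter interval retains this property from some term of the sequence onward. By Fatou's lemma, some term of the sequence attains at least half of the bound for both algorithms.
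\end{proof}

Notice that some restriction of the form $\phi\leq2^{O(n)}$ is necessary, as there are only $2^n$ subsets.

\subsection{An upper bound}

We next show that no smooth instance is worse by more than a constant factor. The reason is that the slope of the envelope has bounded total increase, whereas small increases are unlikely. The following lemma counts level crossings in the manner of the Kac--Rice formula, using the threshold argument that underlies the isolation lemma of \citet{beier2006}.

\begin{lemma}\label{lem:cross}
Let $A\subseteq J$, let the costs be independent with densities at most $\phi$, and let $a(S)$ and $b(S)$ be real numbers that do not depend on the costs. On a compact interval $I$, consider
\[
H(x)=\max_{S\subseteq A}\{a(S)x+b(S)-c(S)\}.
\]
Let $X$ be its set of interior breakpoints, and let $\Delta(x)$ be the increase of its slope at $x\in X$. For every positive continuous function $g$ on $I$,
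\[
\E\sum_{x\in X}\frac{g(x)}{\Delta(x)}\leq n\phi\int_Ig(x)\,dx.
\]
\end{lemma}

\begin{proof}
Almost surely, no two of the lines coincide. Three lines with distinct slopes are concurrent only if a fixed linear combination of their intercepts vanishes, where the three coefficients are non-zero and sum to zero. A job that lies in exactly one or two of the three sets has a non-zero coefficient in this equation, so the event has probability zero. Hence, almost surely, exactly two sets are optimal at each breakpoint.

For $j\in A$, let $H_j^1$ and $H_j^0$ be the envelopes of the sets with and without $j$. The function $\theta_j=H_j^1+c_j-H_j^0$ is piecewise linear and does not depend on $c_j$. Given $x\in X$, choose a job $j$ that belongs to exactly one of the two optimal sets. Near $x$, these sets determine $H_j^1$ and $H_j^0$. Thus $\theta_j(x)=c_j$, and $\theta_j$ is linear near $x$ with slope $\pm\Delta(x)$.

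Now fix $j$ and all the other costs. Let $I'\subseteq I$ be a maximal open interval on which $\theta_j$ is linear with slope $s\neq0$. The equation $\theta_j(x)=c_j$ has at most one root in $I'$; give it the weight $g(x)/|s|$. If $f_j$ is the density of $c_j$, the substitution $c_j=\theta_j(x)$ shows that the expected weight is
\[
\int_{I'}g(x)f_j(\theta_j(x))\,dx\leq\phi\int_{I'}g(x)\,dx.
\]
Summing over $I'$ and $j$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ub}
On every $(\phi,\rho)$-smooth instance, the number $N$ of sets kept at any given step of either stepwise algorithm satisfies
\[
\E\big[(N-1)^2\big]\leq2n^2\phi\ln(1+\rho).
\]
Consequently, each algorithm keeps $O\big(n^2\sqrt{\phi\ln(1+\rho)}\big)$ sets in expectation over all its steps, and can be implemented with this expected number of arithmetic operations.
\end{theorem}

\begin{proof}
Let $H$ be the envelope at the given step, so that $N-1=|X|$. By the Cauchy--Schwarz inequality,
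\[
|X|^2\leq\Big(\sum_{x\in X}\frac{\Delta(x)}{g(x)}\Big)\Big(\sum_{x\in X}\frac{g(x)}{\Delta(x)}\Big).
\]
In view of Lemma~\ref{lem:cross}, it suffices to find $g$ such that the first factor is always at most $2n$ and $\int_Ig\leq\ln(1+\rho)$.

For the backward algorithm, take $g(x)=1/(x+1/\rho)$, whose integral over $[0,1]$ is $\ln(1+\rho)$. The slopes lie in $[0,n\rho]$, so $\sum\Delta(x)\leq n\rho$. If the optimal set changes from $S$ to $S'$ at $x$, then $x\Delta(x)=c(S')-c(S)$. These differences telescope, so $\sum x\Delta(x)\leq n$.

For the forward algorithm, let $\bar r=R(J_{>j})\leq n\rho$ and take $g(x)=1/(n+\bar r-x)$. Its integral over $[0,\bar r]$ is $\ln(1+\bar r/n)\leq\ln(1+\rho)$. The slopes lie in $[0,1]$, so $\sum\Delta(x)\leq1$. If $S$ gives the first piece of $H$, then
\[
\sum_{x\in X}(\bar r-x)\Delta(x)=H(\bar r)-F(S,\bar r).
\]
For every $S'\subseteq J_{\leq j}$ we have $F(S',\bar r)=R(S'\cup J_{>j})-c(S')$, so $H(\bar r)\leq R(J)$. Furthermore, $F(S,0)\geq F(J_{\leq j},0)$ and $P(S)\geq P(J_{\leq j})$, which gives $F(S,\bar r)\geq F(J_{\leq j},\bar r)\geq R(J)-n$. The displayed sum is therefore at most $n$.
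\end{proof}

For constant $\phi$ and $\rho$ the expected work is quadratic. This is in line with the behavior that \citet{agnetis2025} observe on random instances, although their generator draws integer costs and is not literally covered by the theorem.

\section{Stepwise approximation algorithms}\label{sec:apx}

We now match the lower bounds for approximation, with no assumption on the data. The difficulty is that $R(S)$ and $c(S)$ can be arbitrarily large compared with $z^*$. The next lemma shows that only $n$ orders of magnitude occur.

\begin{lemma}\label{lem:class}
Let $\beta_l$ be the sum of the $l$ smallest numbers among $\pi_1r_1,\dots,\pi_nr_n$, with $\beta_0=0$. Define the \emph{class} of $S\subseteq J$ as the least $l\in\{0,\dots,n\}$ with $R(S)\leq\beta_l$. If $S$ has class $l$, then $\beta_l/2\leq R(S)\leq\beta_l$.
\end{lemma}

\begin{proof}
We have $R(S)\leq\sum_{j\in S}\pi_jr_j$, so the class exists. The case $l=0$ is trivial. If $l\geq1$, then $R(S)>\beta_{l-1}$, so $S$ contains a job $j$ that is not among the $l-1$ smallest. Hence $R(S)\geq R(\{j\})\geq\beta_l-\beta_{l-1}$. Adding the two inequalities gives the claim.
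\end{proof}

\subsection{A single machine}

Algorithm~\ref{alg:trim} runs the backward method on the interval $[0,1]$ and drops every line that adds little to the envelope.

\begin{algorithm}[htbp]
\caption{Trimmed backward stepwise algorithm}\label{alg:trim}
\begin{algorithmic}
\State $\mathcal{S}\gets\{\emptyset\}$
\For{$j=n,\dots,1$}
\State Compute on $[0,1]$ the upper envelope $H$ of the lines $B(S,\cdot)$ and $B(S\cup\{j\},\cdot)$, $S\in\mathcal{S}$
\State Let its lines be $\ell_1,\dots,\ell_N$, where $H=\ell_b$ on $[x_{b-1},x_b]$ and $0=x_0<\dots<x_N=1$
\State Set $\xi\gets\eps H(1)/n$ and $a\gets1$, and mark $\ell_1$
\For{$b=2,\dots,N$}
\If{$\ell_b(x_b)-\ell_a(x_b)>\xi$}
\State Mark $\ell_b$ and set $a\gets b$
\EndIf
\EndFor
\State $\mathcal{S}\gets$ one set for each marked line
\EndFor
\State \Return a set $S\in\mathcal{S}$ with largest $B(S,1)$
\end{algorithmic}
\end{algorithm}

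\begin{theorem}\label{thm:fptas}
For every single-machine instance and every $\eps\in(0,1)$, Algorithm~\ref{alg:trim} returns a $(1-\eps)$-approximate solution with $O(n^2/\sqrt{\eps})$ arithmetic operations. For rational input, all numbers involved have polynomial length.
\end{theorem}

\begin{proof}
If $\ell_b$ is not marked, the increasing function $\ell_b-\ell_a$ is at most $\xi$ on $[x_{b-1},x_b]$. Trimming thus lowers the envelope by at most $\xi\leq\eps z^*/n$ at every point. By \eqref{eq:rec}, the errors of successive steps at most add up. The returned set therefore has value at least $z^*-\eps z^*$.

We now count the marked lines of one step. All intercepts are non-positive and $\ell_1$ is always marked, so $H(0)=0$ by induction. As $H$ is non-decreasing, we may assume $H(1)>0$; otherwise $N=1$. Let $\ell_a$ and $\ell_b$ be consecutive marked lines, with slopes $s_a<s_b$. The class is monotone in the slope, so their sets have different classes for at most $n$ such pairs.

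Suppose that the classes are equal, which implies $s_a>0$. Since $\ell_b(x_a)\leq\ell_a(x_a)$ and $H(x_b)-H(x_a)\geq s_a(x_b-x_a)$, we have
\[
\xi<(s_b-s_a)(x_b-x_a)\leq\frac{s_b-s_a}{s_a}\,\big(H(x_b)-H(x_a)\big).
\]
By Lemma~\ref{lem:class}, the factors $(s_b-s_a)/s_a$ sum to at most $1$ within each class, and so to at most $n$ in total. The factors $H(x_b)-H(x_a)$ sum to at most $H(1)$. By the Cauchy--Schwarz inequality, there are at most $\sqrt{nH(1)/\xi}=n/\sqrt{\eps}$ such pairs.

At most $n/\sqrt{\eps}+n+1$ lines are thus marked, and each of the $n$ steps takes linear time in the number of lines. Every number used is obtained by a constant number of operations from the input and from values $R(S)$ and $c(S)$, so it has polynomial length.
\end{proof}

\subsection{Multiple machines}

An \emph{$\eps$-kernel} of a finite set in $\mathbb{R}^d$ is a subset on which the range (maximum minus minimum) of every linear function is at least $1-\eps$ times its range on the whole set. For fixed $d\geq3$ and $\delta>0$, an $\eps$-kernel of $N$ points that has size $O(\eps^{-(d-1)/2})$ can be computed with $O(N\log(1/\eps)+\eps^{-(d-1)/2-\delta})$ operations \citep[Theorem~1.1]{arya2017}. As is usual for geometric algorithms, this counts arithmetic operations on real numbers, and so does the next theorem.

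\begin{theorem}\label{thm:m}
Fix $m\geq1$ and $\delta>0$. On $m$ machines,
\begin{itemize}
\item[$(i)$] a $(1-\eps)$-approximate solution can be found with $n^{O(m)}(1/\eps)^{m/2+\delta}$ operations; and
\item[$(ii)$] an optimal solution of a $(\phi,1)$-smooth instance can be found, with probability at least $1/2$, with $n^{O(m)}\phi^{m/2+\delta}$ operations and from $O(\log(n\phi))$ digits of each cost.
\end{itemize}
For $m=1$, both statements hold with $\delta=0$.
\end{theorem}

\begin{proof}
$(i)$ The case $m=1$ is Theorem~\ref{thm:fptas}, so let $m\geq2$. Represent a solution $S=(S_1,\dots,S_m)$ of value $z(S)$ by the point $(R(S_1),\dots,R(S_m),z(S))\in\mathbb{R}^{m+1}$. For $p\in[0,1]^m$, let
\[
B(S,p)=z(S)-\sum_{i=1}^m(1-p_i)R(S_i),
\]
which is a linear function of that point. For $j=n,\dots,1$, extend each stored solution in $m+1$ ways, by rejecting job $j$ or placing it first on one of the machines. Discard the candidates with $z(S)<0$. Distribute the others over at most $(n+1)^m$ buckets according to the classes of $S_1,\dots,S_m$. Store an $\eps/(2n)$-kernel of each bucket, together with the empty solution. This takes the stated number of operations.

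Fix $p$, and let $S$ maximize $B(\cdot,p)$ among the candidates of one step. The empty solution is a candidate, so $B(S,p)\geq0$. This means that
\[
0\leq\sum_i(1-p_i)R(S_i)\leq z(S)\leq z^*,
\]
and in particular $S$ is not discarded. Within its bucket, the last coordinate lies in $[0,z^*]$. By Lemma~\ref{lem:class}, the $i$-th coordinate lies in an interval of length at most $R(S_i)$. The range of $B(\cdot,p)$ on the bucket is therefore at most $2z^*$, and the kernel contains a solution $S'$ with $B(S',p)\geq B(S,p)-\eps z^*/n$.

Placing job $j$ first on machine $i$ turns $B(S,p)$ into $B(S,p')+p_i\pi_jr_j-c_{ij}$, where $p'\in[0,1]^m$ arises from $p$ by multiplying $p_i$ by $\pi_j$. Hence the errors of the $n$ steps add up to at most $\eps z^*$. Taking $p=(1,\dots,1)$ proves $(i)$.

$(ii)$ Let $\eps=1/(8mn^2\phi)$. Truncate every cost with error at most $\eps$, and apply $(i)$. Truncation raises each solution value by at most $n\eps$, and all values are at most $n$. The result is thus within $\xi=2n\eps$ of the true optimum.

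We finish with the isolation argument of \citet{beier2006}. If the result is not optimal, it differs from an optimal solution in whether some job $j$ is on some machine $i$. The best solutions with and without this assignment then differ in value by at most $\xi$. Given the other costs, this confines $c_{ij}$ to an interval of length $2\xi$. The failure probability is therefore at most $mn\cdot2\xi\phi=1/2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined the smoothed complexity of the two stepwise algorithms for UJSSP up to a constant factor, in the range $\ln(1+\rho)\leq\phi\leq2^{n/5}$. Under SETH, and among algorithms subexponential in $n$, their exponent $1/2$ in $\phi$ cannot be lowered, and neither can the exponent of the total cost in the dynamic program. Trimming the envelope gives an approximation scheme whose exponent of $1/\eps$ is optimal in the same sense. For a fixed number $m$ of machines, the threshold exponent is $m/2$ both for $\phi$ and for $1/\eps$.

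Some questions remain open. The factor $n^2$ is proved necessary only for the two stepwise algorithms. A method that first narrows the parameter interval, for instance by solving an approximate problem, might depend more mildly on $n$. We also do not know whether $O(n^2/\sqrt{\eps})$ can be replaced by a sum of a polynomial in $n$ and a term close to $1/\sqrt{\eps}$. Finally, the scheme for several machines relies on a general kernel algorithm, and a simpler trimming rule with the same guarantee would be easier to use in practice.

\end{document}
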